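# How far power control can raise the value of the connectivity jamming game in the plane

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the connectivity jamming game of Liu, Garnaev and Trappe, a jammer who disables a node pays the Fiedler value of the remaining network. This paper determines how large a designer can make that cost by choosing the positions and powers of $n$ nodes in the plane. All nodes transmit at once, each uses a single power, and gains decay with path-loss exponent $\alpha$. For every sufficiently small fixed reception threshold $\omega$, the best cost has order $1/n$ if $\alpha\le2$ and order $(\ln n)/n$ if $\alpha>2$. Thus the Spielman–Teng bound $O(1/n)$, which holds for equal powers, fails under power control exactly when $\alpha>2$, and it fails by exactly one logarithm. For small $\omega$ and $n$ large in terms of $\omega$, the dependence on $\omega$ is also found up to constant factors, except for a factor $\ln\ln(1/\omega)$ at $\alpha=2$. It has a second transition at $\alpha=4$. The order of the largest value of the game follows.

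## 1. INTRODUCTION

A wireless network can discourage a jammer in two ways. It can scan for attacks, and it can arrange its topology so that an attack achieves little. Interference restricts the second option, because a node that raises its power to gain a link may break the links of its neighbors.

In [1], the scanning problem is solved for a given topology. Two nodes are linked if the signal to interference and noise ratio (SINR) reaches a threshold $\omega$ in both directions. The cost of jamming a node is the Fiedler value [2] of the graph left without it. A six-node simulation in [1], with interference omitted, shows the value of the game growing as powers rise and as the threshold falls. It leaves open how much can be gained in this way when interference is present.

This paper answers that question for nodes in the plane with distance-based gains and one power per node. Put $k=1+1/\omega$ and

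$$
\Phi=\begin{cases}
k^2, & 0<\alpha<2,\\
k^2/\ln^2k, & \alpha=2,\\
k^{4/\alpha}\ln n, & 2<\alpha\le4,\\
k^{4/\alpha}\ln k\,\ln n, & \alpha>4.
\end{cases}\tag{1}
$$

For $\omega$ small in terms of $\alpha$, and $n$ large in terms of $\omega$, the contributions are as follows.

(1) For all positions and powers, every node has jamming cost $O(\Phi/n)$. At $\alpha=2$ this bound carries an extra factor $\ln\ln k$.

(2) Explicit networks are constructed in which every node has jamming cost $\Omega(\Phi/n)$. In both bounds the constants depend only on $\alpha$.

(3) Fix $\alpha>2$ and $\omega$, and let powers differ by a factor of at most $\Delta$. Then the best cost has order $\ln\min\{n,2\Delta\}/n$. So it grows linearly with the power range in decibels until that range is polynomial in $n$.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 proves the upper bounds, and Section 5 gives the constructions. Section 6 applies both to the game, and Section 7 concludes.

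## 2. RELATED WORKS

The closest result is due to Spielman and Teng. In [3], a $k$-nearest-neighbor graph on $n$ points in the plane is shown to have Fiedler value $O(k^2/n)$. With equal powers a node can hear only its $k$ nearest nodes, so this bound applies. With unequal powers a node can hear a distant node and miss many closer ones. In [4], the $O(1/n)$ bound is extended to bounded-degree graphs with an excluded minor. In [5], the change in the Fiedler value caused by deleting a vertex is bounded for general graphs. In [6], powers are adapted by a distributed algorithm to control the Fiedler value. I know of no earlier determination of its largest possible order for SINR graphs with arbitrary powers.

Other properties of SINR networks are better understood. In [7], degrees are bounded by $1+1/\omega$ and percolation is studied. In [8], transport capacity is bounded by summing powers of link lengths, and Theorem 1(a) adapts that argument. In [9], power control is shown to shorten greatly the schedules needed for connectivity. In [10], its advantage for capacity under bounded resources is quantified. In [11,12], powers that are fixed powers of link length are analyzed, including the square-root assignment used here for $\alpha>4$. Hyperbolic geometry is applied to reception zones in [13], and Möbius maps are applied to the convergence of power control in [14].

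Three further ideas are borrowed. Centering points on a sphere is the method of Hersch [15], applied to graphs in [3]. Counting product sets through their pairwise overlaps follows Córdoba [16]. The perforated grids of Section 5 were suggested by Sierpiński carpets of positive area [17].

## 3. FORMULATION OF THE PROBLEM

### 3.1. The network and the cost of an attack

A *network* consists of $n\ge4$ nodes at distinct points $z_i\in\mathbb R^2$ with powers $P_i>0$. As in the simulation of [1], a node uses the same power toward all receivers. The gain matrix, which is arbitrary in [1], is here $h_{ij}=|z_i-z_j|^{-\alpha}$ with $\alpha>0$. Given a noise level $\sigma^2\ge0$, node $j$ *hears* node $i$ if

$$
h_{ij}P_i\ \ge\ \omega\Big(\sigma^2+\sum_{l\ne i,j}h_{lj}P_l\Big).\tag{2}
$$

The graph $\Gamma$ links two nodes when each hears the other. The *power range* is $\max_iP_i/\min_iP_i$. Absolute powers are not capped.

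For a real function $f$ on the nodes of a graph $G$, let

$$
E(f)=\sum_{\text{links }ij}(f(i)-f(j))^2,\qquad \operatorname{Var}(f)=\min_{t\in\mathbb R}\sum_i(f(i)-t)^2 .
$$

The Fiedler value $\lambda(G)$ is the minimum of $E(f)/\operatorname{Var}(f)$ over nonconstant $f$. The cost of jamming node $v$ is $\bar\lambda_v=\lambda(\Gamma\setminus\{v\})$.

Throughout, $0<\omega\le1/15$, so that $k\ge16$. Raising the threshold only removes links, so the upper bounds for $\omega=1/15$ also cover larger thresholds. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change from line to line.

### 3.2. The game

In the game of [1], the authority scans a node $i$ and the jammer selects a node $j$. If $i\ne j$, the jammer pays $\bar\lambda_j$ and play ends. If $i=j$, the jammer pays a hiding cost $C_h\ge0$, and play continues with probability $\gamma\in[0,1)$. The value $V_\gamma$ therefore equals the value of the matrix game

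$$
A_{ij}=\begin{cases}C_h+\gamma V_\gamma,&i=j,\\ \bar\lambda_j,&i\ne j,\end{cases}\tag{3}
$$

in which the authority maximizes.

## 4. UPPER BOUNDS ON THE COST OF AN ATTACK

**Theorem 1.** *In every network, every node $v$ satisfies the following bounds.*

*(a) If $\alpha\le2$, then $n\bar\lambda_v\le Ck^2$.*

*(b) If $\alpha=2$, then $n\bar\lambda_v\le Ck^2(\ln\ln k)/\ln^2k$.*

*(c) If $2<\alpha\le4$, then $n\bar\lambda_v\le Ck^{4/\alpha}\ln n$.*

*(d) If $\alpha>4$, then $n\bar\lambda_v\le C(k^{4/\alpha}\ln k\,\ln n+k)$.*

*(e) For every $\alpha$, if the power range is at most $\Delta$, then $n\bar\lambda_v\le Ck^2\ln(2\Delta)$.*

Fix $v$, and put $G=\Gamma\setminus\{v\}$ and $N=n-1$. All nodes and links in this section belong to $G$.

### 4.1. Moving the network to a sphere

Define the *share* of sender $i$ at receiver $j$ by

$$
s_{ij}=\frac{h_{ij}P_i}{\sum_{l\ne j}h_{lj}P_l}.
$$

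The shares at a receiver sum to one. By (2), every link has $s_{ij},s_{ji}\ge1/k$. Hence all degrees are at most $k$.

The key observation is that a change of powers can compensate for the distortion of a stereographic map.

**Lemma 1.** *There is a stereographic map from the plane to the unit sphere under which the images $x_i$ of the points $z_i$ sum to zero. Put $d_{ij}=|x_i-x_j|$. There are $p_i>0$ with $\sum_ip_i=1$ such that*

$$
s_{ij}=\frac{p_id_{ij}^{-\alpha}}{I_j},\qquad\text{where } I_j=\sum_{l\ne j}p_ld_{lj}^{-\alpha}.
$$

*Proof.* For $w\in\mathbb R^2$ and $t>0$, consider

$$
\sum_i\ln\frac{|z_i-w|^2+t^2}{t}.
$$

Each term is at least $\ln\max\{t,2|z_i-w|\}$, so the sum tends to infinity as $|w|+t\to\infty$. If $2\delta$ is the least distance between nodes, the sum is at least $\ln t+(N-1)\ln(\delta^2/t)$. Since $N\ge3$, this tends to infinity as $t\to0$. So the sum has a minimizer $(w,t)$. Its first-order conditions say that the unit vectors

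$$
x_i=\frac{\big(2t(z_i-w),\ |z_i-w|^2-t^2\big)}{|z_i-w|^2+t^2}
$$

sum to zero. A direct calculation gives $d_{ij}=g_ig_j|z_i-z_j|$, where $g_i^2=2t/(|z_i-w|^2+t^2)$.

Take $p_i$ proportional to $g_i^\alpha P_i$. All signals arriving at a given receiver are then multiplied by the same factor, so the shares are unchanged. □

The three coordinates of the $x_i$ are functions on $G$ with total variance $N$. Therefore

$$
\bar\lambda_v\le\frac WN,\qquad W=\sum_{\text{links }ij}d_{ij}^2.\tag{4}
$$

Give node $i$ the radius $\rho_i=(p_i/I_i)^{1/\alpha}$, and put $K=k^{2/\alpha}$. Then

$$
\rho_i\rho_j=d_{ij}^2\,(s_{ij}s_{ji})^{1/\alpha}.\tag{5}
$$

Consequently,

$$
\rho_i\rho_j\le d_{ij}^2\ \text{ for all }i\neq j,\qquad d_{ij}^2\le K\rho_i\rho_j\ \text{ for all links}.\tag{6}
$$

Distances on the sphere are chordal, so a cap of radius $r\le2$ has area $\pi r^2$. By (6), nodes with $\rho_i\ge r$ are at mutual distance at least $r$. Comparing areas gives

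$$
\#\{i:\ \rho_i\ge r,\ x_i\text{ lies in a given cap of radius }R\}\le C(1+R^2/r^2).\tag{7}
$$

### 4.2. Proof of Theorem 1

By (4), it suffices to bound $W$.

**Part (a).** Write each link as $ij$ with $p_j\le p_i$. Then $p_j\le1/2$, so $I_j\ge2^{-\alpha}/2$. Since $s_{ij}\ge1/k$,

$$
(d_{ij}/2)^2\le(d_{ij}/2)^\alpha\le2kp_i .
$$

Each node has at most $k$ links, so $W\le8k^2$.

**Part (b).** We first show that, in any cap of radius $r$, one can discard at most $C\sqrt k$ nodes so that the rest satisfy

$$
\sum_j\rho_j^2\le Cr^2/\ln k.\tag{8}
$$

Let $m=\lfloor\frac12\log_4k\rfloor\ge1$. For each $t=1,\dots,m$, partition the cap into at most $C4^t$ pieces of diameter at most $r2^{-t}$. Discard a node with largest $p_j$ from every occupied piece.

For a remaining node $j$, let $\mu_t(j)$ be the sum of the $p_l$ over its piece in partition $t$. At least half of this sum comes from other nodes. Summing a geometric series for each sender gives

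$$
\sum_{t=1}^m4^t\mu_t(j)\le\tfrac83r^2I_j .
$$

By the Cauchy–Schwarz inequality,

$$
\rho_j^2=\frac{p_j}{I_j}\le\frac{8r^2}{3m^2}\sum_{t=1}^m4^{-t}\frac{p_j}{\mu_t(j)} .
$$

For each $t$, the sum of $p_j/\mu_t(j)$ over $j$ is at most the number of pieces. This proves (8).

Apply (8) to the whole sphere, and also discard a node with largest $p_j$ overall. Links at discarded nodes contribute at most $Ck^{3/2}$ to $W$. Every remaining node has $I_j\ge1/8$.

Fix a remaining node $i$. Each remaining neighbor $j$ satisfies

$$
d_{ij}^2\le kp_i/I_j,\qquad d_{ij}^2\le kI_j\rho_j^2/I_i.\tag{9}
$$

By the first inequality, neighbors with $I_j>\ln^2k$ contribute at most $k^2p_i/\ln^2k$ in total.

The other neighbors fall into at most $C\ln\ln k$ classes of the form $y/2<I_j\le y$, with $y\ge1/8$. Such a class lies in a cap whose radius satisfies $r^2=2kp_i/y\le16kp_i$. Apply (8) to this cap. Use $d_{ij}\le r$ for the nodes it discards, and the second inequality of (9) for the rest. The class contributes at most

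$$
C\sqrt k\,r^2+\frac{Ckyr^2}{I_i\ln k}\ \le\ Ck^{3/2}p_i+\frac{Ck^2\rho_i^2}{\ln k}.
$$

Sum over classes and over $i$, using $\sum p_i\le1$ and $\sum\rho_i^2\le C/\ln k$. This proves (b).

**A common step for (c) and (d).** Assign each link to an endpoint of larger radius, called its *owner*. By (6), at most one node has $\rho_i>2$, and its links contribute at most $4k$. Links whose owners have $\rho_i\le1/N$ have $d_{ij}^2\le K/N^2$, so they contribute at most $K$.

Call a node *regular* if $1/N<\rho_i\le2$. Applying (7) to each dyadic range of radii gives

$$
\sum_{i\text{ regular}}\rho_i^2\le C\ln n.\tag{10}
$$

**Part (d).** Fix a regular node $i$ and an integer $m\ge0$. Consider the links $ij$ owned by $i$ with $2^{-m-1}\rho_i<\rho_j\le2^{-m}\rho_i$. Each has $d_{ij}^2\le K2^{-m}\rho_i^2$. By (7), there are at most $\min\{CK2^m,k\}$ of them. So the links owned by $i$ contribute at most

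$$
C\rho_i^2\sum_{m\ge0}\min\{K^2,\,kK2^{-m}\}\le CK^2\rho_i^2\ln k .
$$

Now (10) proves (d).

**Part (c).** Here $k\le K^2$. Links with a regular owner $i$ and $d_{ij}\le\rho_i$ contribute at most $Ck\ln n$, by (10). Links with $d_{ij}\le1/N$ contribute at most $1$. It remains to treat links with $d_{ij}>\max\{\rho_i,\rho_j,1/N\}$.

Orient these links arbitrarily. Let $\mathcal F$ be the class of those $e=(i,j)$ with

$$
r/2<d_{ij}\le r,\qquad 2^{-a-1}<s_{ji}\le2^{-a},\qquad 2^{-b-1}<s_{ij}\le2^{-b}.
$$

Here $r$ takes at most $C\ln n$ dyadic values, and $a,b$ are integers in $[0,\log_2k]$. Put $\tau=r^22^{-(a+b)/\alpha}$ and $u_i=p_iI_i$. By (5), every $(i,j)\in\mathcal F$ satisfies

$$
\tau/8<\rho_i\rho_j\le\tau.\tag{11}
$$

Also, the ratio $u_j/u_i=s_{ji}/s_{ij}$ varies by a factor of at most $4$ over $\mathcal F$.

Let $D_i$ be the cap of radius $\rho_i$ about $x_i$, and put $R_e=D_i\times D_j$. Each $R_e$ has product measure $|R_e|\ge c\tau^2$. All the $R_e$ lie in the set $\{(x,y):|x-y|\le3r\}$, which has measure at most $Cr^2$. We show that they overlap little.

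For a node $i$, let $\mathcal N_i$ consist of the nodes $l$ with

$$
\rho_l\le3\rho_i,\qquad u_l\ge u_i/4,\qquad D_l\cap D_i\ne\emptyset .
$$

If $l\in\mathcal N_i$ and $l\ne i$, then $d_{li}\le4\rho_i$, and

$$
s_{li}=\Big(\frac{u_l}{u_i}\Big)^{1/2}\Big(\frac{\rho_l\rho_i}{d_{li}^2}\Big)^{\alpha/2}
\ge\frac12\Big(\frac{\rho_l}{16\rho_i}\Big)^{\alpha/2}
\ge\frac12\Big(\frac{\rho_l}{16\rho_i}\Big)^{2}.
$$

The last step uses $\alpha\le4$. Since the shares at $i$ sum to one,

$$
\sum_{l\in\mathcal N_i}\rho_l^2\le513\rho_i^2.\tag{12}
$$

Fix $e=(i,j)\in\mathcal F$. Consider the links $e'=(i',j')\in\mathcal F$ with $u_{i'}\ge u_i$ and $R_e\cap R_{e'}\ne\emptyset$. They also have $u_{j'}\ge u_j/4$. By (11), either $\rho_{i'}\le3\rho_i$ or $\rho_{j'}\le3\rho_j$. Hence $i'\in\mathcal N_i$ or $j'\in\mathcal N_j$.

For a given $i'$, the radii of all possible $j'$ agree within a factor of $8$, by (11). By (7), their caps cover each point at most $C$ times, so $\sum_{j'}|D_j\cap D_{j'}|\le C\rho_j^2$. By (12), the links with $i'\in\mathcal N_i$ thus have total overlap at most $C\rho_i^2\rho_j^2$ with $R_e$. The case $j'\in\mathcal N_j$ is symmetric.

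Any two links of $\mathcal F$ can be ordered so that $u_{i'}\ge u_i$. Therefore

$$
\sum_{e,e'\in\mathcal F}|R_e\cap R_{e'}|\le C|\mathcal F|\tau^2 .
$$

The Cauchy–Schwarz inequality, applied to $\sum_e\mathbf 1_{R_e}$, now gives $(c|\mathcal F|\tau^2)^2\le Cr^2|\mathcal F|\tau^2$. So the contribution of $\mathcal F$ to $W$ is at most

$$
|\mathcal F|r^2\le Cr^4/\tau^2=C\,4^{(a+b)/\alpha}.
$$

The sum over $a$ and $b$ is at most $Ck^{4/\alpha}$. Summing over $r$ proves (c).

**Part (e).** We apply the argument of [3] to one power class at a time, using the original positions and powers. Fix $P>0$ and consider the links whose weaker endpoint has power in $[P,2P)$. Assign each to its stronger endpoint, breaking ties arbitrarily. If $i$ is assigned a link, let $O_i$ be the closed disc about $z_i$ whose radius $r_i$ is the length of the longest such link.

The total power received at $i$ is at most $2kPr_i^{-\alpha}$. So $O_i$ contains at most $2k$ other nodes of power at least $P$.

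Take a point $z$ and a $60^\circ$ sector with apex $z$. Among the discs that contain $z$ and are centered in this sector, one with the farthest center contains all their centers. Hence $z$ lies in at most $6(2k+1)$ discs.

The map of Lemma 1 takes these discs to caps of total area at most $24\pi(2k+1)$. A cap of area $A$ has squared diameter at most $4A/\pi$, and each cap accounts for at most $k$ links. So the class contributes at most $96k(2k+1)$ to $W$. At most $1+\log_2\Delta$ classes are needed, which proves (e). □

## 5. NETWORKS IN WHICH EVERY ATTACK IS COSTLY

**Theorem 2.** *For each $\alpha>0$ there is $\omega_0(\alpha)>0$ such that the following hold whenever $\omega\le\omega_0(\alpha)$ and $n\ge k^8$.*

*(a) Some network on $n$ nodes has $\bar\lambda_v\ge c\,\Phi/n$ for every $v$.*

*(b) If $\alpha>2$ and $\Delta\ge1$, some network on $n$ nodes with power range at most $\Delta$ has $\bar\lambda_v\ge ck^{4/\alpha}\ln\min\{n,2\Delta\}/n$ for every $v$.*

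Both constructions handle noise in the same way. Suppose that $J_j>0$ bounds the total power received at node $j$. After all powers are multiplied by a large common factor, the noise is below each rescaled $J_j$. It therefore suffices to check that a signal is at least $2\omega J_j$.

### 5.1. Proof for $\alpha>2$: superposed grids

We superpose square grids of many different spacings. Each grid conducts about equally well across the region, while nearly all nodes belong to the finest one. Complete grids would drown each other out, so we cut holes in each grid around the nodes of the coarser ones.

**Step 1: nodes and powers.** Put $\beta=\alpha/2$ if $\alpha>4$, and $\beta=(\alpha+2)/2$ otherwise. In both cases $2<\beta<\alpha$. Fix a power of two $B\ge32$ with

$$
32^\alpha B^{-\min\{\alpha-\beta,\ \beta-2\}}\le\tfrac12.\tag{13}
$$

There will be $L\ge1$ levels, numbered $0,\dots,L-1$. Call $y\in B^j\mathbb Z$ *$j$-free* if

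$$
\operatorname{dist}(y,B^l\mathbb Z)\ge32^{\,j-l}B^l\qquad\text{for all }l\text{ with }j<l<L .
$$

This condition has period $B^{L-1}$. The proportion of $B^j\mathbb Z$ that fails it is at most $2\sum_{m\ge1}32^{-m}<1/8$.

Level $j$ consists of the points of $B^j\mathbb Z^2$ with at least one $j$-free coordinate. Each has power $B^{\beta j}$. Points of levels $j<l$ are at distance at least $32^{\,j-l}B^l$. The network will be a finite subset of these points.

**Step 2: links.** For any point $z$ and any $R,\delta>0$, summing over dyadic annuli gives

$$
\sum_{y\in\delta\mathbb Z^2,\ |y-z|\ge R}|y-z|^{-\alpha}\le C\big(R^{-\alpha}+\delta^{-2}R^{2-\alpha}\big).
$$

A node of level $j$ therefore receives at most

- $CB^{(\beta-\alpha)j}$ from its own level,
- $CB^{(\beta-\alpha)j}(32^\alpha B^{\beta-\alpha})^m$ from level $j+m$, and
- $CB^{(\beta-\alpha)j}(32^{\alpha-2}B^{2-\beta})^m$ from level $j-m$.

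By (13), the total is at most $C_0B^{(\beta-\alpha)j}$, where $C_0\ge1$ depends only on $\alpha$. In particular, $C_0$ does not grow with $L$.

Let $H$ be the largest integer with $3B^H\le(2C_0\omega)^{-1/\alpha}$. For small $\omega_0$,

$$
H\ge\max\{4,\,c\ln k\},\qquad ck^{1/\alpha}\le B^H\le\sqrt k .
$$

A node of level $j$ hears every node of level $l$ within distance $3B^{H+j+(l-j)\beta/\alpha}$. Hence nodes of levels $j$ and $l$ at distance $d$ are linked if

$$
d\le3B^{H+\min\{j,l\}},\qquad\text{or if}\quad \alpha>4\ \text{ and }\ d\le3B^{H+(j+l)/2}.\tag{14}
$$

Call a pair of levels $j\le l$ *useful* if $j=l$. When $\alpha>4$, also call it useful if $l-j$ is even and at most $H/2$. Let $\eta$ be the number of useful pairs, and put $\kappa=\eta B^{4H}$. We will prove that $\bar\lambda_v\ge\kappa/(296n)$.

**Step 3: the finite network.** Let $L_0=\lfloor\frac1{16}\log_Bn\rfloor$, and take any $L$ with $1\le L\le L_0$. Since $n\ge k^8$, we have $L_0\ge H$. Thus $T=B^{L+H}$ satisfies $T^8\le n$.

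A *tile* is a translate of $[0,T)^2$ by a vector in $T\mathbb Z^2$. Every tile contains the same number $\nu\le T^2$ of points. Take an $M\times M$ array of tiles, where $M=\lceil\sqrt{n/\nu}\,\rceil\ge T^3$. Since $\kappa\le T^4$,

$$
\nu\kappa\le M^2,\qquad \nu M^2\le4n,\qquad 0\le\nu M^2-n\le2\nu M\le M^2.\tag{15}
$$

Omit at most one point from each tile so that exactly $n$ remain. This is the network.

Now delete any node $v$. Each tile is missing at most two points.

**Step 4: every tile stays connected.** Within a tile, level $j$ is a union of horizontal and vertical lines of points with spacing $B^j$, and both directions occur. Consecutive surviving nodes on a line are within distance $3B^j$, so they are linked.

Consider a horizontal line and a vertical line of levels $j$ and $l$, with $|j-l|\le1$. Each has a surviving node within $3B^{\max\{j,l\}}$ of their crossing point. These nodes coincide or are linked, by (14). Hence all lines in the tile belong to one component.

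Let $f$ be a function on the surviving nodes, and let $E_Q$ be its energy on the links inside a tile $Q$. Following a path gives

$$
(f(x)-f(y))^2\le\nu E_Q\qquad\text{for all nodes }x,y\in Q.\tag{16}
$$

**Step 5: conduction along a row of tiles.** Fix a row $S$ of $M$ tiles, and let $E_S$ be the energy on the links inside it. For a useful pair $(j,l)$, put $r=B^{H+(j+l)/2}$. Both $T/r$ and $r/B^l$ are integers of size at least $B$.

Cut $S$ into $T/r$ horizontal bands of height $r$. Call a band *good* if at least half of its ordinates in $B^j\mathbb Z$ are $j$-free and at least half of its ordinates in $B^l\mathbb Z$ are $l$-free. Each requirement fails for at most a quarter of the bands. So at least $T/(2r)$ bands are good.

Cut a good band into consecutive half-open squares of side $r$, numbered from $0$. Let $A_t$ be the set of surviving nodes in square $t$ that have level $j$ if $t$ is even, and level $l$ if $t$ is odd. A set of level $j$ has at least

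$$
\tfrac12(r/B^j)^2-2\ge\tfrac14(r/B^j)^2
$$

nodes, and likewise for level $l$. Hence $|A_t||A_{t+1}|\ge B^{4H}/16$.

By (14), every node of $A_t$ is linked to every node of $A_{t+1}$. Call the set of these links, over all $t$, the *chain* of the band, and let $E_{\rm ch}$ be its energy. Writing $f(A)$ for the mean of $f$ on $A$, convexity gives

$$
\sum_t\big(f(A_{t+1})-f(A_t)\big)^2\le16B^{-4H}E_{\rm ch}.\tag{17}
$$

Chains from different pairs or different bands share no links. The sum of $r/T$ over all chains in $S$ is at least $\eta/2$. Therefore some chain has $(T/r)E_{\rm ch}\le2E_S/\eta$.

For this chain put $g_m=f(A_{mT/r})$ for $0\le m<M$. This gives one value in each tile of $S$. By (17) and the Cauchy–Schwarz inequality,

$$
\sum_m(g_{m+1}-g_m)^2\le32E_S/\kappa .
$$

A path on $M$ vertices has Fiedler value $4\sin^2(\pi/2M)\ge4/M^2$. So $\operatorname{Var}(g)\le8M^2E_S/\kappa$.

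Let $\hat f(Q)$ be the mean of $f$ on tile $Q$. By (16) and (15),

$$
\operatorname{Var}(\hat f|_S)\le2\operatorname{Var}(g)+2\nu E_S\le18M^2E_S/\kappa.\tag{18}
$$

The same argument applies to every column of tiles.

**Step 6: the whole network.** The variance of a rectangular array is at most the sum of the variances of its rows and its columns. This is the two-variable Efron–Stein inequality [18]. So (18) gives $\operatorname{Var}(\hat f)\le36M^2E(f)/\kappa$. Using (16) and (15) again,

$$
\operatorname{Var}(f)\le2\nu\operatorname{Var}(\hat f)+2\nu^2E(f)\le\frac{74\nu M^2}{\kappa}E(f)\le\frac{296\,n}{\kappa}E(f).
$$

Thus $\bar\lambda_v\ge\kappa/(296n)\ge c\,\eta k^{4/\alpha}/n$.

For (a), take $L=L_0$, so that $\eta\ge L\ge c\ln n$. If $\alpha>4$, at least $H/4$ differences $l-j$ are allowed, and each occurs for at least $L/2$ pairs. Then $\eta\ge HL/8\ge c\ln k\,\ln n$.

For (b), take $L=\min\{L_0,\ 1+\lfloor\beta^{-1}\log_B\Delta\rfloor\}$. The power range is at most $B^{\beta(L-1)}\le\Delta$, and $\eta\ge L\ge c\ln\min\{n,2\Delta\}$. □

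### 5.2. Proof for $\alpha\le2$: a tree of clusters

Fix $B\ge4$ with $B^\alpha\ge8$. Put $q=\lfloor c_1k\rfloor$ if $\alpha<2$, and $q=\lfloor c_1k/\ln k\rfloor$ if $\alpha=2$. The small constant $c_1$ is chosen below, and $\omega_0$ is then taken small enough that $q\ge2$.

Let $L$ be the largest integer for which $M=2^{L+1}-1$ satisfies $qM\le n$. Then $n<3qM$. Divide the nodes into $M$ clusters, each of size between $q$ and $3q$. Index the clusters by the words $u\in\{-1,1\}^t$ with $0\le t\le L$. These words form a complete binary tree.

Place the cluster of a word $u$ of length $t$ on a square grid of spacing $cB^{-t}/\sqrt q$, inside the disc of radius $B^{-t-1}/6$ about the point $(\sum_{a=1}^tu_aB^{-a},\,0)$. Give its nodes power $4^{-t}$.

If two distinct words have a longest common prefix of length $a$, their centers are at least $\frac23B^{-a-1}$ apart. Their clusters are then at least $\frac13B^{-a-1}$ apart. The clusters with a given prefix of length $a$ have total power at most $6q4^{-a}$. Within a cluster of depth $t$, the $m$-th nearest node is at distance at least $cB^{-t}\sqrt{m/q}$. So a node at depth $t$ receives at most

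$$
\sum_{a=0}^t6q4^{-a}(3B^{a+1})^\alpha+C\Big(\frac{B^\alpha}4\Big)^t\sum_{m=1}^{3q}\Big(\frac qm\Big)^{\alpha/2}
\ \le\ Cc_1k\Big(\frac{B^\alpha}4\Big)^t .
$$

Every node in its own cluster, its parent cluster or a child cluster delivers at least $c(B^\alpha/4)^t$. Since $\omega k\le2$, a small $c_1$ makes all these signals heard. Thus every cluster is a clique, and adjacent clusters are completely joined.

Delete any node $v$. Each cluster keeps at least $q/2$ nodes. For a function $f$, let $f_u$ be its mean on cluster $u$. For a nonempty word $u$, let $\nabla_u$ be $f_u$ minus the mean on the parent cluster. Convexity gives $\sum_u\nabla_u^2\le4E(f)/q^2$.

Write $u|a$ for the prefix of $u$ of length $a$. Since $\sum_{a\ge1}2^{-a/2}<3$,

$$
(f_u-f_\emptyset)^2\le3\sum_{a=1}^{|u|}2^{a/2}\nabla_{u|a}^2 .
$$

A word of length $a$ is a prefix of at most $2^{-a}M$ words. Hence $\sum_u(f_u-f_\emptyset)^2\le12ME(f)/q^2$. The variance inside a clique is its energy divided by its size, so

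$$
\operatorname{Var}(f)\le\frac{2E(f)}q+3q\sum_u(f_u-f_\emptyset)^2\le\frac{38n}{q^2}E(f).
$$

Thus $\bar\lambda_v\ge q^2/(38n)\ge c\,\Phi/n$. □

## 6. THE LARGEST VALUE OF THE GAME

Let $V_\gamma^*$ be the supremum of $V_\gamma$ over all networks on $n$ nodes. Let $V_\gamma^*(\Delta)$ be the supremum over those with power range at most $\Delta$.

**Theorem 3.** *Let $\omega\le\omega_0(\alpha)$, $n\ge k^8$, $C_h\ge0$ and $0\le\gamma<1$.*

*(a) Let $\alpha\ne2$. If $\alpha>4$, assume also that $n\ge e^k$. Then*

$$
c\,\frac{C_h+\Phi}{n}\le V_\gamma^*\le C\,\frac{C_h+\Phi}{n}.
$$

*(b) For $\alpha=2$ the same bounds hold, with $\Phi\ln\ln k$ in place of $\Phi$ in the upper bound.*

*(c) If $\alpha>2$ and $\Delta\ge1$, then, with constants depending only on $\alpha$ and $\omega$,*

$$
V_\gamma^*(\Delta)=\Theta\Big(\frac{C_h+\ln\min\{n,2\Delta\}}{n}\Big).
$$

*Proof.* In the matrix game (3), uniform scanning gives the authority at least $(C_h+\gamma V_\gamma+(n-1)\min_v\bar\lambda_v)/n$. Uniform jamming holds the authority to at most the same expression with $\max$ in place of $\min$. Rearranging gives

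$$
\frac{C_h+(n-1)\min_v\bar\lambda_v}{n-\gamma}\le V_\gamma\le\frac{C_h+(n-1)\max_v\bar\lambda_v}{n-\gamma}.
$$

Apply Theorem 1 on the right and Theorem 2 on the left. The condition $n\ge e^k$ serves only to absorb the additive term $k$ in Theorem 1(d). □

Fix $C_h$ and a threshold $\omega\le\omega_0(\alpha)$. For $\alpha>2$, part (c) shows that the best network with power control has a value larger by a factor of order $\ln n$ than the best network with equal powers. Theorem 1 bounds the cost of every node, so its limit applies whichever node a scanning policy drives the jammer to attack.

## 7. CONCLUSIONS

For networks in the plane with path-loss gains and one power per node, this paper finds the order in $n$ of the largest value of the connectivity jamming game, at every sufficiently small threshold. The order changes at $\alpha=2$, above which logarithmically many grids can share one region. The dependence on the threshold changes again at $\alpha=4$, above which links between different grids supply a further logarithm.

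Three questions remain open. At $\alpha=2$ the bounds differ by a factor $\ln\ln k$. The constructions need a small threshold, and the largest threshold that permits the logarithmic gain is not determined. Finally, the constructions choose positions as well as powers, so they do not determine the best powers for a prescribed placement.
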